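# Minimax Causal Inference in Sparse Binary Outcome Models with Limited Access to the Treated Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a sparse linear outcome model, the treated covariate means are enough to estimate the average treatment effect on the treated at the root-$n$ rate without a propensity score model. Kong (2025) obtains this rate for binary generalized linear models, but returns to the individual treated records after fitting the outcome model. This paper determines how far that requirement can be relaxed. An analyst sends one request of $F$ bits to a custodian who sees all covariates, and receives one reply of $B$ bits. With $p$ covariates and sparsity $k$, put $s=k\log(ep/k)$. We assume a smooth symmetric link, bounded coefficients, well-conditioned sub-Gaussian covariates and overlap. We also assume $s\le\sqrt n$, $p\ge n^\delta$ for a fixed $\delta>0$, and $k$ at least a constant depending on $\delta$. For all $F\le kn^{-\delta}$ and $B\ge n/s$, the minimax error is of exact order
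$$n^{-1/2}+\min\{\sqrt{s/n},\sqrt{p/B}\}.$$
Such requests therefore do not improve the rate, and root-$n$ accuracy needs a constant number of bits per entry of the treated data matrix. A request of $O(k\log(np))$ bits, which transmits the whole fit as Kong's estimator does, reduces the reply to $O(p\log n)$ bits.

**Keywords:** Aggregate Data, Communication Constraints, Covariate Balancing, Link Functions, Minimax Lower Bounds

## 1. Introduction

Treated and control records are often held separately, as when a single-arm trial is compared with a registry. It then matters which features of the treated sample an estimator needs. This paper studies that question for high-dimensional generalized linear models (GLMs) with binary outcomes, when the propensity score is restricted only by overlap.

### 1.1. Motivation

The approximate residual balancing estimator of Athey et al. (2018) uses the treated covariates only through their mean. Kong (2025) extends it to a link $g$. With $n$ treated units and a fit $\hat\beta$ from the controls, the mean is replaced by
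$$\frac1n\sum_{\{i:D_i=1\}}g(X_i^\top\hat\beta)\qquad\text{and}\qquad\frac1n\sum_{\{i:D_i=1\}}g'(X_i^\top\hat\beta)X_i. \tag{1.1}$$
These are again about $p$ numbers. However, they cannot be computed until the fit has reached whoever holds the treated records. One would prefer a summary that can be prepared in advance, or one that needs only coarse information about the fit.

To see the obstacle, let the control covariates be $N(0,I_p)$ and let the treated covariates have relative density $1+\theta\sin x_1\sin x_2\sin x_3$. All one- and two-dimensional marginals agree across the groups, so a linear outcome model has no confounding. Under the logistic link with coefficients $(a,a,a,0,\dots,0)$, the counterfactual mean of the treated moves by $-\theta a^3e^{-3/2}\{1+o(1)\}/8$ as $a\to0$.

This example defeats only means and covariances. A better summary could search the data for the imbalanced interaction and report it, possibly guided by a list of the leading predictors. Our lower bound covers every such strategy.

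### 1.2. Contributions and Related Work

We measure the information about the outcomes that reaches the treated sample by the length $F$ of a request, and the information returned by the length $B$ of a reply. Under the conditions of Corollary 3.1, the minimax error is as follows.

| Request | Reply | Order of the minimax error |
|---|---|---|
| $F\le kn^{-\delta}$ | $n/s\le B\le np/s$ | $\sqrt{s/n}$ |
| $F\le kn^{-\delta}$ | $np/s\le B\le np$ | $\sqrt{p/B}$ |
| $F\le kn^{-\delta}$ | $B\ge np$ | $n^{-1/2}$ |
| $F\ge Ck\log(np)$ | $B\ge Cp\log n$ | $n^{-1/2}$ |

The first row is a plateau. The reply can grow by a factor of $p$ while the error stays at $\sqrt{s/n}$, the usual bound for a plug-in estimator that is not debiased. The last row is attained by a version of Kong's estimator. When $k$ and $p$ are polynomial in $n$, its request cannot be shortened to $k^{1-\epsilon}$ bits unless the reply grows to order $np$.

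Three literatures are relevant. The first is debiasing by balancing weights, as in Athey et al. (2018), Hirshberg and Wager (2021) and Kong (2025). Related lower bounds, such as those of Cai and Guo (2017), limit the admissible sparsity. Ours applies inside the sparsity range where root-$n$ estimation is possible.

The second is population adjustment with aggregate data, as in Signorovitch et al. (2010) and Phillippo et al. (2020). It is well known there that means do not suffice under a nonlinear link. Recent preprints derive bounds from reported moments (arXiv:2612.47287) and study the error left after matching them (arXiv:2612.36680). We optimize over all summaries of a given length, including those that depend on the data and on a request.

The third is sketching and distributed estimation. The closest lower bounds we know say that accuracy $\epsilon$ needs roughly $p/\epsilon^2$ bits. They are due to Liberty et al. (2016) for itemset frequencies, Alon and Klartag (2017) for inner products, and Dexter et al. (2024) for the logistic loss. These bounds concern worst-case data sets, with no control sample and no request. They do not carry over to our model, where $O(\epsilon^{-2})$ bits suffice for $\epsilon\gg\sqrt{s/n}$. We locate the accuracy at which the factor $p$ appears, lose no logarithms, and allow the summary to depend on the outcomes. Braverman et al. (2016), Dagan and Shamir (2018) and Hadar et al. (2019) treat samples or variables that are split across parties, whereas our custodian sees the entire covariate matrix. Separate budgets for the two directions go back to Miltersen et al. (1998).

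### 1.3. Organization and Notations

Section 2 sets up the problem and gives the procedures. Section 3 states the lower and upper bounds, and Section 4 concludes. All proofs are in Appendix A.

We write $\|\cdot\|_0$ for the number of nonzero entries and $\|\cdot\|_2$ for the Euclidean norm. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. For $\xi\in\mathbb R^p$, let
$$\|\xi\|_*=\sup\{u^\top\xi:\|u\|_0\le2k,\ \|u\|_2\le1\}.$$
We put $Qh=\int h\,dQ$ and take $n\ge2$ and $1\le k\le p$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\simeq$, depend only on $g$, $K$ and $\delta$ below.

## 2. Causal Inference with Limited Access

### 2.1. Problem Formulation

We condition on the group sizes. There are $n$ i.i.d. treated units with covariate law $Q$. Independently, there are $2n$ i.i.d. controls with covariate law $P$, split into halves $\mathcal S_1$ and $\mathcal S_2$. Potential outcomes are binary. Fix $K\ge2$.

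**Assumption 2.1.** In both groups, $Y_i(0)\mid X_i\sim\mathrm{Bernoulli}(g(X_i^\top\beta_c))$, where $\beta_c\in\Theta=\{b:\|b\|_0\le k,\ \|b\|_2\le K\}$.

**Assumption 2.2.** The known link $g:\mathbb R\to(0,1)$ is twice differentiable, $g'>0$, both $g'$ and $g''$ are bounded, and $g(x)+g(-x)=1$.

**Assumption 2.3.** Under $P$, every unit vector $u$ satisfies $\|u^\top X\|_{\psi_2}\le K$ and $\mathbb E(u^\top X)^2\ge1/K$. The density $w=dQ/dP$ exists and lies in $[1/K,K]$.

These are counterparts of Assumptions 2.1–2.3 and 3.2–3.4 of Kong (2025). The logistic, probit and Student's $t$ links all satisfy Assumption 2.2. The law of $Y_i(1)$ given $X_i$ is unrestricted. Call the resulting model $\mathcal P$. The target is
$$\tau=\frac1n\sum_{\{i:D_i=1\}}\mathbb E[Y_i(1)\mid X_i]-\mu_c,\qquad \mu_c=\frac1n\sum_{\{i:D_i=1\}}g(X_i^\top\beta_c).$$

Only the *analyst* sees the control outcomes, and only the *custodian* sees the treated covariates. Both see the control covariates and the treated outcomes, and both may use shared or private random numbers. An $(F,B)$-*procedure* has three stages.

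1. The analyst sends a request $T\in\{0,1\}^F$, where $F\ge0$ is an integer.
2. The custodian returns a word $M$ from a prefix-free code. Its expected length is at most $B$ under every law in $\mathcal P$.
3. The analyst reports $\hat\tau$.

The case $F=0$ is a summary prepared in advance. Define
$$\mathcal R(F,B)=\inf_{(F,B)\text{-procedures}}\ \sup_{\mathcal P}\ \mathbb E|\hat\tau-\tau|.$$

### 2.2. Estimation Procedures

Each procedure reports $\hat\tau=\bar Y_t-\hat\mu_c$, where $\bar Y_t$ is the mean treated outcome. The first releases part of a matched control sample.

**Algorithm 1.** Input: an integer $1\le m\le n$. Label $\mathcal S_2$ as $1,\dots,n$.

STEP 1. The custodian draws $I\in\{0,1\}^n$ uniformly from the minimizers of
$$\sup_{b\in\Theta}\Big|\frac Kn\sum_{i\in\mathcal S_2}I_i\,g(X_i^\top b)-\frac1n\sum_{\{i:D_i=1\}}g(X_i^\top b)\Big|, \tag{2.1}$$
and sends $I_1,\dots,I_m$.

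STEP 2. The analyst sets $\hat\mu_c=(K/m)\sum_{i\le m}I_iY_i$.

The second is Kong's estimator, with (1.1) replaced by approximations. Since only rates are at issue, we simplify its first stage and its weights.

**Algorithm 2.**

STEP 1. Minimize $\|n^{-1}\sum_{i\in\mathcal S_1}\{Y_i-g(X_i^\top b)\}X_i\|_*$ over $b\in\Theta$. Round the entries of the minimizer towards zero to multiples of $n^{-1/2}$, and call the result $\hat\beta$. Put $h_0(x)=g(x^\top\hat\beta)$ and $h_1(x)=g'(x^\top\hat\beta)x$.

STEP 2. Obtain approximations $(\hat\nu,\hat\xi)$ to $(Qh_0,Qh_1)$ in one of two ways.

- *Full request.* The analyst sends $\hat\beta$. The custodian returns (1.1), rounded to multiples of $n^{-1/2}$.
- *No request.* Fix $1\le m\le n$, and put $J=\lceil\log_2m\rceil$ and $m_\ell=\lceil m2^{-\ell/2}\rceil$. Let $[x]_\ell$ round each entry of $x$, independently and without bias, to a neighbouring multiple of $2^{-\ell}$. For $0\le\ell\le J$, the custodian sends $[X_i]_\ell$ for the first $m_\ell$ treated units. The analyst sets $(\hat\nu,\hat\xi)=(\hat Qh_0,\hat Qh_1)$, where
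$$\hat Qh=\frac1m\sum_{i\le m}h([X_i]_0)+\sum_{\ell=1}^J\frac1{m_\ell}\sum_{i\le m_\ell}\{h([X_i]_\ell)-h([X_i]_{\ell-1})\}. \tag{2.2}$$

STEP 3. Choose $\gamma\in[0,K/n]^n$ to minimize $\|\hat\xi-\sum_{i\in\mathcal S_2}\gamma_ih_1(X_i)\|_*$.

STEP 4. Set $\hat\mu_c=\hat\nu+\sum_{i\in\mathcal S_2}\gamma_i\{Y_i-h_0(X_i)\}$.

Equation (2.2) is the multilevel Monte Carlo device of Giles (2008). It avoids the factor $\log n$ that sending every record at high precision would cost.

## 3. Theoretical Properties

### 3.1. A Lower Bound for All Procedures

**Theorem 3.1.** *Let Assumption 2.2 hold. Fix $\delta\in(0,1]$ and put $d=2\lceil2/\delta\rceil+1$. Suppose that $k\ge d$, $p\ge n^\delta$, $s\le n$ and $F\le kn^{-\delta}$. For every $B>0$ and every $(F,B)$-procedure, some law in $\mathcal P$ satisfies*
$$\mathbb P\Big(|\hat\tau-\tau|\ge c\min\{\sqrt{s/n},\sqrt{p/B}\}-2/\sqrt n\Big)\ge\frac14 .$$
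*This remains true if the analyst knows $\beta_c$ and both parties know that $P=N(0,I_p)$.*

The proof tilts the treated law by a product of sines along $d$ random sparse directions, whose sum is proportional to $\beta_c$. A short request reveals a small part of each direction. We give the analyst the treated covariates along the revealed parts for free. This is harmless because the signal there is a product of $d$ small factors. In the remaining directions the tilt is too weak for the custodian to locate, so a reply can capture only a fraction of order $B/(np)$ of the information.

**Remark 3.1.** The theorem allows $k=p$. The obstacle therefore persists when the relevant covariates are agreed in advance, provided that there are at least $\max(d,n^\delta)$ of them.

**Remark 3.2.** Weights in $[-1,1]$ for all controls take $O(n\log n)$ bits at precision $n^{-2}$. Suppose that the conditions of the theorem hold, $p\ge s\log n$ and $s\to\infty$. Then every pure weighting estimator with such weights, chosen without the control outcomes, has worst-case error at least of order $\sqrt{s/n}$.

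### 3.2. Matching Upper Bounds

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold and let $s\le\sqrt n$. The following bounds hold uniformly over $\mathcal P$.*

*(a) Algorithm 1 is a $(0,m)$-procedure, and $\mathbb E|\hat\tau-\tau|\lesssim m^{-1/2}+\sqrt{s/n}$.*

*(b) For $n/s\le m\le n$, Algorithm 2 with no request is a $(0,Cpm)$-procedure, and $\mathbb E|\hat\tau-\tau|\lesssim m^{-1/2}$.*

*(c) Algorithm 2 with the full request uses $F\le Ck\log(np)$ and $B\le Cp\log n$, and $\mathbb E|\hat\tau-\tau|\lesssim n^{-1/2}$.*

*In (b) and (c), the custodian does not use the control covariates.*

The condition $s\le\sqrt n$ covers the whole sparsity range of Kong (2025). Together the two theorems give the minimax rate.

**Corollary 3.1.** *Under the conditions of Theorems 3.1 and 3.2, for every $B\ge n/s$,*
$$\mathcal R(F,B)\simeq n^{-1/2}+\min\{\sqrt{s/n},\sqrt{p/B}\}.$$
*If instead $F\ge Ck\log(np)$ and $B\ge Cp\log n$, then $\mathcal R(F,B)\simeq n^{-1/2}$.*

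**Corollary 3.2.** *Let Assumptions 2.1–2.3 hold and fix $\alpha,\epsilon\in(0,1/2)$. Let $n\to\infty$ with $k\ge n^\alpha$, $p\le n^{1/\alpha}$ and $s\le\sqrt n$.*

*(a) If $F\le k^{1-\epsilon}$, then $\mathcal R(F,B)=O(n^{-1/2})$ if and only if $\liminf B/(np)>0$.*

*(b) The rate $n^{-1/2}$ is attained with $F=O(k\log n)$ and $B=O(p\log n)$.*

Thus the critical request length is $k^{1+o(1)}$. Under the identity link, by contrast, the estimator of Athey et al. (2018) needs $p$ numbers and no request.

## 4. Conclusion

Moving from a linear to a binary outcome model changes what must be known about the treated sample. In the regime of Corollary 3.2, root-$n$ estimation needs either a request nearly as long as the fitted model or a reply of order $np$ bits. Kong's estimator takes the first route, and its request length is optimal up to a factor $k^{o(1)}$.

The results have several limits. They cover one request and one reply. They do not determine the rate for requests between $k^{1-o(1)}$ and $k\log(np)$ bits. The plateau is attained by a custodian who sees the control covariates; without that access, the lower bound stands but we match it only for $B\gtrsim np/s$. Both algorithms search over supports, and no computational efficiency is claimed. Finally, the lower bound uses the absence of a model for the propensity score and for $Y(1)$. Under common slopes, for instance, the custodian could learn $\beta_c$ from the treated outcomes.

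## Appendix A: Proofs of Results

### A.1. The Lower Bound

The conditions of Theorem 3.1 are in force throughout this subsection. Note that $d$ is odd and $\delta(d-1)\ge4$. Put
$$r=\lfloor k/d\rfloor,\qquad N=\lfloor p/(dr)\rfloor,\qquad q=rN,\qquad\lambda=r\log(eN)/16 .$$
Since $N\ge\max\{1,p/(2k)\}$, we have $\log(eN)\ge\frac12\log(ep/k)$. Hence
$$r\ge k/(2d),\qquad q\ge p/(2d),\qquad\lambda\ge s/(64d)\ge k/(64d). \tag{A.1}$$

Take $d$ disjoint groups of $q$ coordinates, and divide each group into $r$ blocks of size $N$. To draw $v_l$, choose one coordinate uniformly in each block of group $l$ and set it to $\pm r^{-1/2}$ with a fair sign. The other coordinates are zero, and all choices are independent. We call the law of $v=(v_1,\dots,v_d)$ the *prior*. The vectors $v_l$ are orthonormal, and $\mathbb Ev_lv_l^\top$ is $1/q$ times the identity on group $l$.

For $0<\theta\le1/2$ and a matrix $\mathbf X$ with rows $X_1,\dots,X_n$, define
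$$f_v(x)=\prod_{l=1}^d\sin(v_l^\top x),\qquad L_v(\mathbf X)=\prod_{i=1}^n\{1+\theta f_v(X_i)\}.$$
Let $z_{v,l}(\mathbf X)\in[-2,2]^n$ have $i$-th entry
$$\frac{\cos(v_l^\top X_i)\prod_{j\ne l}\sin(v_j^\top X_i)}{1+\theta f_v(X_i)}.$$
The derivative of $L_v$ in a direction $\mathbf V\in\mathbb R^{n\times p}$ is then
$$\theta L_v\sum_{l=1}^dz_{v,l}^\top\mathbf Vv_l. \tag{A.2}$$

We need four lemmas. The first shows that the tilt moves the target.

**Lemma A.1.** *Let $Z_1,\dots,Z_d$ be i.i.d. $N(0,1)$ and put $\kappa(a)=\mathbb E[g(a\sum_lZ_l)\prod_l\sin Z_l]$. Then $\kappa(a)\ne0$ for some $a\in(0,d^{-1/2}]$.*

*Proof.* A change of variables gives
$$\kappa(a)=(2\pi)^{-d/2}a^{-d}\int g\Big(\sum_lu_l\Big)\prod_l\sin(u_l/a)\,e^{-\|u\|_2^2/(2a^2)}\,du .$$
As $g$ is bounded, this is holomorphic on $|\arg a|<\pi/4$. It therefore suffices to show that $\kappa$ is not identically zero. As $a\to\infty$,
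$$\kappa(a)\to\{g(\infty)-\tfrac12\}\,\mathbb E\Big[\operatorname{sign}\Big(\sum_lZ_l\Big)\prod_l\sin Z_l\Big].$$
Use $\operatorname{sign}(x)=\frac2\pi\int_0^\infty\omega^{-1}\sin(\omega x)\,d\omega$, whose partial integrals are uniformly bounded, and $\mathbb E[e^{\mathrm i\omega Z_1}\sin Z_1]=\mathrm i\,e^{-(1+\omega^2)/2}\sinh\omega$. Since $d$ is odd, the last expectation equals
$$\pm\frac2\pi\int_0^\infty\omega^{-1}\{e^{-(1+\omega^2)/2}\sinh\omega\}^d\,d\omega\ne0.\qquad\square$$

The second is a standard type of bound in sparse detection; compare Cai et al. (2015).

**Lemma A.2.** *Let $v,v'$ be independent draws from the prior and put $R_l=v_l^\top v_l'$. Then $\mathbb ER_l^2=1/q$ and $\mathbb Ee^{\lambda R_l^2}\le\sqrt2$.*

*Proof.* The variable $rR_l$ is a sum of $r$ independent terms, each equal to $\pm1$ with probability $1/(2N)$ apiece and to zero otherwise. This gives the first claim.

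Put $\Lambda=\log(eN)$. Each term has moment generating function $1+(\cosh t-1)/N$. For $|t|\ge\Lambda/2$, this is at most $e^{|t|}\le e^{2t^2/\Lambda}$. For $|t|\le\Lambda/2$, it is at most $1+t^2e^{1-\Lambda/2}/2\le1+t^2/\Lambda$. Hence $\mathbb Ee^{tR_l}\le e^{2t^2/(r\Lambda)}$. With an independent $Z\sim N(0,1)$,
$$\mathbb Ee^{\lambda R_l^2}=\mathbb Ee^{\sqrt{2\lambda}ZR_l}\le\mathbb Ee^{Z^2/4}=\sqrt2.\qquad\square$$

The third isolates the directions that a request reveals.

**Lemma A.3.** *Let $v$ follow the prior, and let $T\in\{0,1\}^F$ depend on $v$ arbitrarily. Put $\Sigma_l(t)=\mathbb E[v_lv_l^\top\mid T=t]$. Let $\Pi_l(t)$ project onto the eigenspaces of $\Sigma_l(t)$ with eigenvalue above $8/q$. Then $\mathbb E\|\Pi_l(T)v_l\|_2^2\le160F/r$.*

*Proof.* If $F=0$, then $\Pi_l=0$. Let $F\ge1$. We use the following form of the convex distance inequality (Talagrand, 1995, Theorem 4.1.1). Let $\psi$ be a convex 1-Lipschitz function of independent random vectors, each supported in a set of diameter at most $\sigma$. If $\mathbb P(\psi\le x)\ge1/2$, then $\mathbb P(\psi>x+u)\le2e^{-u^2/(4\sigma^2)}$ for $u>0$.

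Let $j(t)$ be the rank of $\Pi_l(t)$. For fixed $t$, the prior mean of $\|\Pi_l(t)v_l\|_2^2$ is $j(t)/q$. Apply the inequality to $\psi=\|\Pi_l(t)v_l\|_2$ as a function of the blocks, with $\sigma=2/\sqrt r$ and $x=\sqrt{2j(t)/q}$. By a union bound,
$$\Delta=\max_t\big(\|\Pi_l(t)v_l\|_2-\sqrt{2j(t)/q}\big)_+$$
satisfies $\mathbb P(\Delta>u)\le2^{F+1}e^{-ru^2/16}$. Thus $\mathbb E\Delta^2\le16\{(F+1)\log2+1\}/r\le40F/r$.

Write $V=\mathbb E\|\Pi_l(T)v_l\|_2^2$. The definition of $\Delta$ gives $V\le4\mathbb Ej(T)/q+2\mathbb E\Delta^2$. The definition of $\Pi_l$ gives $V=\mathbb E\operatorname{tr}\{\Pi_l(T)\Sigma_l(T)\}\ge8\mathbb Ej(T)/q$. Therefore $V\le4\mathbb E\Delta^2$. $\square$

The fourth expresses that the custodian cannot locate the tilt, even after reading the request.

**Lemma A.4.** *Fix $l$ and $v_l$. Let $\pi$ be a law for $(v_j)_{j\ne l}$. Suppose that $\pi$ is the prior if $F=0$, and has density at most $A=100d\,2^F$ relative to the prior if $F\ge1$. Put*
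$$\bar L=\int L_v\,d\pi,\qquad H=\int L_v\,z_{v,l}z_{v,l}^\top\,d\pi .$$
*If $\mathbf X$ has i.i.d. $N(0,1)$ entries and $n\theta^2\le\lambda/4$, then $\mathbb E[\bar L\|H\|_{op}]\le C$.*

*Proof.* Let $v,v'$ share $v_l$, with their other components drawn independently from $\pi$. Write $\mathbb E_\pi$ for this average. For $X\sim N(0,I_p)$, define
$$\rho=\mathbb E_X\prod_{j\ne l}\sin(v_j^\top X)\sin(v_j'^\top X)=\prod_{j\ne l}e^{-1}\sinh R_j .$$
With $S=\sum_{j\ne l}R_j^2$, we have $|\rho|\le\prod_{j\ne l}|R_j|\le\min\{S,S^{(d-1)/2}\}$.

The diagonal entries of $H$ lie in $[0,4\bar L]$. In an off-diagonal entry $H_{ii'}$, the two denominators cancel the factors of $L_v$ from rows $i$ and $i'$. Expand $\bar L^2$ and $H_{ii'}^2$ as averages over $(v,v')$, and use independence of the rows. In $H_{ii'}^2$, rows $i$ and $i'$ each contribute $\rho\,\mathbb E\cos^2Z_1$. Every other row contributes $1+\theta^2\rho\,\mathbb E\sin^2Z_1$, as does every row in $\bar L^2$. Hence
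$$\mathbb E\bar L^2\le\mathbb E_\pi e^{n\theta^2|\rho|},\qquad\mathbb EH_{ii'}^2\le\mathbb E_\pi[\rho^2e^{n\theta^2|\rho|}].$$
Also $\|H\|_{op}\le4\bar L+(\sum_{i\ne i'}H_{ii'}^2)^{1/2}$. By the Cauchy–Schwarz inequality, it is enough to prove
$$\mathbb E_\pi e^{2n\theta^2|\rho|}\le C,\qquad\mathbb E_\pi\rho^4\le Cn^{-4}. \tag{A.3}$$

If $F=0$, Lemma A.2 bounds the first quantity by $2^d$ and the second by $q^{-(d-1)}\le Cn^{-4}$.

If $F\ge1$, put $u_0=2\lambda^{-1}\log(2^dA^2)$. By (A.1), $\lambda^{-1}\le u_0\le CF/k\le Cn^{-\delta}$. The density bound and Lemma A.2 give
$$\mathbb E_\pi[e^{\lambda S/2}1\{S>u_0\}]\le A^22^de^{-\lambda u_0/2}=1.$$
Splitting at $S=u_0$ yields
$$\mathbb E_\pi e^{2n\theta^2|\rho|}\le\exp(nu_0^{(d-1)/2})+1,\qquad\mathbb E_\pi\rho^4\le u_0^{2(d-1)}+C\lambda^{-2(d-1)}.$$
Since $\delta(d-1)\ge4$, (A.3) follows. $\square$

**Proof of Theorem 3.1.** Take $a$ from Lemma A.1, and put $\theta=c_0\min\{\sqrt{s/n},\sqrt{p/B}\}$. For small $c_0$, we have $\theta\le1/2$ and $n\theta^2\le\lambda/4$. The constants $C$ below do not depend on $c_0$.

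For each $v$, consider two laws. Under both, $P=N(0,I_p)$, $\beta_c=a\sum_lv_l$, and the treated outcomes are independent fair coins. Under the *null*, $Q=P$. Under the *alternative*, $dQ/dP=1+\theta f_v$. Both laws belong to $\mathcal P$. Let $\mathrm{TV}_v$ be the total variation distance between the two laws of everything the analyst sees. We bound its prior mean.

Condition on the control covariates, the treated outcomes and the shared random numbers. Their law depends neither on $v$ nor on the hypothesis, and they are independent of the treated covariate matrix $\mathbf X$. From now on, $\mathbb E$ refers to the null with $v$ drawn from the prior. Let $B'$ be the conditional expected length of $M$; its average is at most $B$.

The matrix $\mathbf X$ is standard Gaussian and independent of $(v,T)$. Given $T$, the pair $(\mathbf X,M)$ is independent of $v$. We assume nothing about the law of $T$ given $v$, so the analyst may know $\beta_c$.

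Put $\Pi=\sum_l\Pi_l(T)$, $\Pi^\perp=I-\Pi$ and $\eta=16000\,dF/r\le Cn^{-\delta}$. Let $\mathcal G_l$ be the event that the realized value of $T$ has conditional probability at least $1/A$ given $v_l$. Then $\mathbb P(\mathcal G_l^c)\le1/(100d)$. On $\mathcal G_l$, Bayes' rule shows that the law of $(v_j)_{j\ne l}$ given $(T,v_l)$ satisfies the condition of Lemma A.4.

Let $\mathcal G$ be the event that $\mathcal G_l$ holds and $\|\Pi v_l\|_2^2\le\eta$ for all $l$. Lemma A.3 and Markov's inequality give $\mathbb P(\mathcal G^c)\le1/50$.

Given $(v,T)$, the hypotheses differ for the analyst only in the law of $M$, and $L_v$ is the likelihood ratio of $\mathbf X$. Hence there is a function $h=h(v,T,M)$ with $|h|\le1_{\mathcal G}$ such that
$$\mathbb E\,\mathrm{TV}_v\le\tfrac1{50}+\tfrac12\mathbb E[h\{L_v(\mathbf X)-1\}]. \tag{A.4}$$

We now apply the Maurey–Pisier rotation (Pisier, 1986) in the unrevealed directions only. Let $\mathbf X'$ be an independent copy of $\mathbf X$, and define
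$$\mathbf X_\phi=\mathbf X\Pi+(\mathbf X\sin\phi+\mathbf X'\cos\phi)\Pi^\perp,\qquad\dot{\mathbf X}_\phi=(\mathbf X\cos\phi-\mathbf X'\sin\phi)\Pi^\perp .$$
Given $T$, these two matrices are independent. The first is standard Gaussian, and the second is standard Gaussian on its subspace. Since $\mathbf X_{\pi/2}=\mathbf X$, (A.2) gives
$$\mathbb E[h\{L_v(\mathbf X)-1\}]=\mathbb E[h\{L_v(\mathbf X_0)-1\}]+\theta\sum_{l=1}^d\int_0^{\pi/2}\mathbb E\big[hL_v(\mathbf X_\phi)\,z_{v,l}(\mathbf X_\phi)^\top\dot{\mathbf X}_\phi v_l\big]\,d\phi. \tag{A.5}$$

**(1) The revealed directions.** Integrating out $\mathbf X'$ turns $L_v(\mathbf X_0)$ into $\prod_i\{1+\theta\bar f(X_i)\}$. Because $\Pi$ is block diagonal across the groups,
$$\bar f(x)=\prod_le^{-\|\Pi^\perp v_l\|_2^2/2}\sin(v_l^\top\Pi x).$$
Given $(v,T)$ in $\mathcal G$, the variable $\bar f(X_i)$ has mean zero and variance at most $\eta^d$. Moreover $n\eta^d\le C$. The first term of (A.5) is therefore at most
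$$\{(1+\theta^2\eta^d)^n-1\}^{1/2}\le C\theta .$$

**(2) The information in the reply.** Fix $\phi$ and put $W=\mathbb E[\dot{\mathbf X}_\phi\mid\mathbf X_\phi,M,T]$. A law with mean $x$ has Kullback–Leibler divergence at least $\|x\|_2^2/2$ from the standard Gaussian. As in Russo and Zou (2016), this bounds $W$ by a mutual information:
$$\mathbb E\|W\|_{HS}^2\le2I(\dot{\mathbf X}_\phi;\mathbf X_\phi,M\mid T)=2I(\dot{\mathbf X}_\phi;M\mid\mathbf X_\phi,T)\le2B'.$$
The last step holds because the entropy of a prefix-free word is at most its expected length.

Next, $W=W\Pi^\perp$ and $\|\Pi^\perp\Sigma_l(T)\Pi^\perp\|_{op}\le8/q$. Since $W$ is independent of $v$ given $T$,
$$\mathbb E\|Wv_l\|_2^2\le16B'/q. \tag{A.6}$$

**(3) The unrevealed directions.** By the same conditional independence, $\dot{\mathbf X}_\phi$ can be replaced by $W$ in (A.5). Condition on $(\mathbf X_\phi,M,T,v_l)$. The remaining $v_j$ then follow their law $\pi$ given $(T,v_l)$. By the Cauchy–Schwarz inequality,
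$$\Big|\int hL_v\,z_{v,l}^\top Wv_l\,d\pi\Big|\le1_{\mathcal G_l}\,(\bar L\|H\|_{op})^{1/2}\,\|Wv_l\|_2,$$
where $\bar L$ and $H$ are evaluated at $\mathbf X_\phi$. This matrix is standard Gaussian given $(T,v_l)$. A second use of Cauchy–Schwarz, with Lemma A.4 and (A.6), bounds each integrand in (A.5) by $C\sqrt{B'/q}$.

**(4) Completion.** Insert these bounds in (A.4), and remove the initial conditioning by Jensen's inequality. With (A.1),
$$\mathbb E\,\mathrm{TV}_v\le\tfrac1{50}+C\theta+C\theta\sqrt{B/p}\le\tfrac14$$
for small $c_0$. Choose $v$ with $\mathrm{TV}_v\le1/4$.

The mean of $\tau$ is $0$ under the null and $-\theta\kappa(a)$ under the alternative. Under one of these laws, $\hat\tau$ therefore misses the mean of $\tau$ by at least $\theta|\kappa(a)|/2$ with probability at least $3/8$. By Chebyshev's inequality, $\tau$ differs from its mean by more than $2/\sqrt n$ with probability at most $1/16$. The theorem follows. $\square$

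### A.2. The Upper Bounds

We use one standard chaining bound.

**Lemma A.5.** *Let $U_1,\dots,U_m$ be i.i.d. Let $f_\omega$ be continuous in $\omega=(b,u)$, where $b\in\Theta$, $\|u\|_0\le2k$ and $\|u\|_2\le1$. Suppose that $\|f_\omega(U_1)\|_{\psi_1}\le\sigma$ and $\|f_\omega(U_1)-f_{\omega'}(U_1)\|_{\psi_1}\le\sigma\|\omega-\omega'\|_2$. Then*
$$\Big\|\sup_\omega\Big|\frac1m\sum_if_\omega(U_i)-\mathbb Ef_\omega(U_1)\Big|\Big\|_{L^2}\lesssim\sigma\Big(\sqrt{\frac sm}+\frac sm\Big).$$

*Proof.* For $j\ge0$, the index set has a $2^{-j}$-net of log-cardinality at most $Cs(j+1)$. Chain along these nets. By Bernstein's inequality and a union bound, level $j$ contributes at most $C\sigma2^{-j}\{\sqrt{s(j+1)/m}+s(j+1)/m\}$ in $L^2$. Sum over $j$. $\square$

In each application below, the conditions hold because $g$ and $g'$ are bounded and Lipschitz, and a product of two sub-Gaussian variables is sub-exponential. The law $Q$ is sub-Gaussian because $w\le K$.

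**Proof of Theorem 3.2.** The error of $\bar Y_t$ and the difference $\mu_c-\mu$, where $\mu=\int g(x^\top\beta_c)\,dQ(x)$, are both $O(n^{-1/2})$ in $L^2$. It is thus enough to compare $\hat\mu_c$ with $\mu_c$ or with $\mu$. For the controls, write $\varepsilon_i=Y_i-g(X_i^\top\beta_c)$.

**(1) Algorithm 1.** Consider independent indicators with success probabilities $w(X_i)/K$. For these, the two averages in (2.1) have the same expectation. Lemma A.5 then shows that the minimum of (2.1) has mean $O(\sqrt{s/n})$.

The chosen $I$ does not use the outcomes, so $\mathbb E|(K/n)\sum_iI_i\varepsilon_i|\le K/\sqrt n$. The variables $I_iY_i$ are exchangeable, so averaging only the first $m$ adds a mean absolute error of at most $K/\sqrt m$. This proves (a).

**(2) The first stage.** Let $\Psi(b)=\mathbb E_P[\{g(X^\top\beta_c)-g(X^\top b)\}X]$, and let $\Psi_n(b)$ be the sample average in Step 1 of Algorithm 2. For $b\in\Theta\setminus\{\beta_c\}$ and $u=(\beta_c-b)/\|\beta_c-b\|_2$,
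$$u^\top\Psi(b)\ge\|\beta_c-b\|_2\,\min_{|t|\le t_0}g'(t)\ \mathbb E_P\big[(u^\top X)^21\{|X^\top b|\le t_0,\ |X^\top\beta_c|\le t_0\}\big].$$
By Cauchy–Schwarz and Assumption 2.3, the expectation is at least $1/(2K)$ for a large constant $t_0$. So $\|b-\beta_c\|_2\lesssim\|\Psi(b)\|_*$.

At the minimizer in Step 1, $\|\Psi\|_*\le2\sup_\Theta\|\Psi_n-\Psi\|_*$. Rounding moves the minimizer by at most $\sqrt{k/n}$ and keeps it in $\Theta$. Lemma A.5 gives
$$\mathbb E\|\hat\beta-\beta_c\|_2^2\lesssim s/n. \tag{A.7}$$

**(3) The debiasing step.** Put $\xi=Qh_1$. A Taylor expansion at $\hat\beta$, as in Kong (2025), gives
$$\hat\mu_c-\mu=(\hat\nu-Qh_0)+\sum_{i\in\mathcal S_2}\gamma_i\varepsilon_i+\Big\{\sum_{i\in\mathcal S_2}\gamma_ih_1(X_i)-\xi\Big\}^\top(\beta_c-\hat\beta)+\mathrm{Rem}.$$
The remainder is at most a constant times
$$\frac1n\sum_{i\in\mathcal S_2}\{X_i^\top(\hat\beta-\beta_c)\}^2+\int\{x^\top(\hat\beta-\beta_c)\}^2dQ(x).$$
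By sample splitting and (A.7), its mean is $O(s/n)$. The weights do not use the outcomes in $\mathcal S_2$, so the second term has mean absolute value at most $K/\sqrt n$.

The weights $w(X_i)/n$ are feasible in Step 3. Therefore
$$\Big\|\sum_{i\in\mathcal S_2}\gamma_ih_1(X_i)-\xi\Big\|_*\le2\|\hat\xi-\xi\|_*+\Big\|\frac1n\sum_{i\in\mathcal S_2}w(X_i)h_1(X_i)-\xi\Big\|_* .$$
The last norm is $O(\sqrt{s/n})$ in $L^2$ by Lemma A.5. Since $s\le\sqrt n$, we obtain
$$\mathbb E|\hat\mu_c-\mu|\lesssim\mathbb E|\hat\nu-Qh_0|+\sqrt{s/n}\,\big(\mathbb E\|\hat\xi-\xi\|_*^2\big)^{1/2}+n^{-1/2}. \tag{A.8}$$

In both versions of Step 2, we encode each integer $j$ by a prefix-free word of length $O(\log(2+|j|))$.

**(4) No request.** By Hoeffding's lemma, $\|u^\top([X]_\ell-X)\|_{\psi_2}\lesssim2^{-\ell}\|u\|_2$. Condition on $\hat\beta$. The level-$\ell$ summands in (2.2) have $\psi_1$ norm $O(2^{-\ell})$ for $h_0$, and $O(2^{-\ell}\|u\|_2)$ for $u^\top h_1$.

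The expectations telescope, leaving a bias of $O(2^{-J})=O(1/m)$ for $h_0$, and the same in $\|\cdot\|_*$ for $h_1$. Summing over the levels, with Lemma A.5 for $h_1$, gives
$$\mathbb E|\hat\nu-Qh_0|\lesssim\frac1m+\sum_\ell\frac{2^{-\ell}}{\sqrt{m_\ell}}\lesssim\frac1{\sqrt m},$$
$$\big(\mathbb E\|\hat\xi-\xi\|_*^2\big)^{1/2}\lesssim\frac1m+\sum_\ell2^{-\ell}\Big(\sqrt{\frac s{m_\ell}}+\frac s{m_\ell}\Big)\lesssim\sqrt{\frac sm}.$$
Here we used $m\ge n/s\ge s$. So (A.8) is $O(m^{-1/2})$. The expected length of the reply is at most $Cp\sum_{\ell\le J}m_\ell(\ell+1)\le Cpm$. This proves (b).

**(5) Full request.** The fit takes at most $\binom pk(2K\sqrt n+1)^k$ values, so $Ck\log(np)$ bits describe it. The reply has expected length $O(p\log n)$. Rounding changes $\hat\xi$ by at most $\sqrt{2k/n}$ in $\|\cdot\|_*$. Hence $\mathbb E|\hat\nu-Qh_0|\lesssim n^{-1/2}$ and, by Lemma A.5, $\mathbb E\|\hat\xi-\xi\|_*^2\lesssim s/n$. Now (A.8) proves (c). $\square$

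**Proof of Corollary 3.1.** Take $\beta_c=0$ and $Q=P=N(0,I_p)$. Let the treated outcomes be independent of the covariates, with success probability $1/2$ or $1/2+1/(4\sqrt n)$. Le Cam's two-point bound gives $\mathcal R(F,B)\ge cn^{-1/2}$ for all $F$ and $B$. Theorem 3.1 gives
$$\mathcal R(F,B)\ge\tfrac14\big[c\min\{\sqrt{s/n},\sqrt{p/B}\}-2/\sqrt n\big].$$
A suitable convex combination of these two inequalities yields the lower bound.

For the upper bound, let $C$ be the constant in Theorem 3.2(b). If $B\ge2Cnp/s$, use part (b) with $m=\min\{n,\lfloor B/(Cp)\rfloor\}$. Otherwise use part (a) with $m=\min\{n,\lfloor B\rfloor\}\ge n/(2s)$. The final claim follows from part (c) and the two-point bound. $\square$

**Proof of Corollary 3.2.** Take $\delta=\alpha\epsilon$. Then $k^{1-\epsilon}\le kn^{-\delta}$ and $p\ge k\ge n^\delta$. Also $s\to\infty$, and $k\ge d$ for large $n$. If $B/(np)\to0$ along a subsequence, Theorem 3.1 gives $\sqrt n\,\mathcal R(F,B)\to\infty$ along it. If $\liminf B/(np)>0$, Corollary 3.1 gives the rate $n^{-1/2}$. Part (b) follows from Theorem 3.2(c), since $\log p=O(\log n)$. $\square$
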